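# The Worst-Case Redundancy of Clustering for Mixtures of Finite Memory Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequence from a mixture can be compressed by naming one source and then using that source's code. We study how far such clustering can be from the mixture entropy, in the worst case over all sequence lengths and all finite mixtures of stationary ergodic sources of memory $k$ on an alphabet $\mathcal A$. With the mixture's own sources and the best index code, the worst-case redundancy is $(1+o(1))|\mathcal A|^k/k$ bits for fixed $\mathcal A$ and $k\to\infty$. For $k=1$ and $|\mathcal A|\to\infty$, it is $(1+o(1))|\mathcal A|$ bits. At least a fraction $1-\ln2-o(1)$ of this loss remains when the code may use any number of other sources, provided that a bound on their memory is fixed before the mixture is chosen. The loss is exponentially larger than the classical two-part penalty of about $\frac12\log(\pi d)$ for $d$ parameters. The extremal examples necessarily involve very many sources and very long sequences.**

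## I. Introduction

Let $\mathcal A$ be a finite alphabet with $|\mathcal A|\ge2$. For $k\ge1$, let $\mathcal M_k$ be the class of stationary ergodic sources over $\mathcal A$ with memory at most $k$. It contains every ergodic tree source of depth at most $k$. A mixture $\mathbf\Theta=(\mathbf S,\mathbf w)$ consists of sources $\mathbf S=(p_1,\dots,p_K)$ and positive weights summing to one. An index $Y$ is drawn from $\mathbf w$, and $p_Y$ emits a sequence $X$ of length $n$. Thus $X$ has distribution $m(\mathbf x)=\sum_y w_yp_y(\mathbf x)$.

A *clustering code* is a finite list of sources $q_g$ with positive weights $v_g$, where $\sum_gv_g\le1$. The encoder sends an index $G=G(\mathbf x)$ that maximizes $v_gq_g(\mathbf x)$, followed by the codeword of $\mathbf x$ under $q_G$. Ignoring integer constraints, the redundancy is

$$\rho=\mathbb E\big[-\log v_Gq_G(X)\big]-H(X).\tag1$$

Let $\rho_n(\mathbf\Theta;\mathcal Q)$ be the infimum of (1) over codes whose sources belong to $\mathcal Q$. The choice $\mathcal Q=\mathbf S$ describes an encoder that has identified the mixture and optimizes the index code. The choice $\mathcal Q=\mathcal M_{k'}$, with $k'\ge k$, also lets it add clusters, refit their parameters and deepen their trees.

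Abdi and Fekri [1] bound $H(X)$ by the length $H(\mathbf w)+H(X|Y)$ of the code that sends the true index. For a fixed mixture of separated fading memory sources, they prove that this bound becomes tight as $n\to\infty$, so clustering is asymptotically optimal. They also remark that it can be poor at finite lengths. We ask for the best guarantee that holds for all mixtures and all lengths at once.

Earlier work suggests a loss that is logarithmic in the number $d$ of parameters. Minimizing (1) is the strict minimum message length problem, for which approximations with smooth priors and regular models give about $\frac12\log(\pi d)$ [2]. Beirami and Fekri [3] obtain the asymptotic minimax penalty $\frac12\log(\pi d)+o(1)$ for two-stage codes on smooth parametric families, and evaluate it for Markov sources. Without smoothness, the strong functional representation lemma [4] gives

$$\rho_n(\mathbf\Theta;\mathbf S)\le\log\big(I(X;Y)+1\big)+4,\tag2$$

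which is unbounded over $K$ and $n$. The logarithmic term is necessary for simulating certain channels [4], [5], and the cost of simulation is known within a constant [6]. Those converses prescribe the channel from $X$ to the index. They do not apply to an encoder that can reassign sequences and replace the sources.

We show that for $\mathcal M_k$ the answer is governed by the number of necklaces of length $k$. For a fixed alphabet this number has order $d/\log d$, where $d=(|\mathcal A|-1)|\mathcal A|^k$. Section II proves an upper bound of one bit per necklace, up to a lower order term. Section III constructs mixtures that attain it asymptotically, and for which refitting within $\mathcal M_{k'}$ still leaves a fraction $1-\ln2$ of the loss. Section IV discusses the size of the bounds and of the examples.

### A. Notations

Entropies are in bits, $\log$ has base 2, $h$ is differential entropy and $h_2$ is binary entropy. The letter $C$ stands for absolute constants. Put $M=|\mathcal A|^k$.

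The *state* at time $t$ is $s_t=x_t^{t+k-1}$. States move along the edges $a\mathbf z\to\mathbf za'$ of the de Bruijn graph, where $a,a'\in\mathcal A$ and $\mathbf z\in\mathcal A^{k-1}$. A *necklace* is an orbit of the rotation $a\mathbf z\mapsto\mathbf za$, and so is a cycle of this graph. The number of necklaces is

$$Z_k=\frac1k\sum_{i=1}^k|\mathcal A|^{\gcd(i,k)}=\frac{|\mathcal A|^k}{k}+O\big(|\mathcal A|^{k/2}\big),\qquad Z_1=|\mathcal A|.$$

For $n>k$, let $N_{sa}$ count the times $t\le n-k$ with $s_t=s$ and $x_{t+k}=a$. Set $N_s=\sum_aN_{sa}$ and

$$ML_k(\mathbf x)=\prod_{s,a:\,N_{sa}>0}(N_{sa}/N_s)^{N_{sa}}.$$

Every $q\in\mathcal M_k$ satisfies $q(\mathbf x)\le ML_k(\mathbf x)$.

## II. Upper Bound on the Redundancy

The precision with which a source should be described depends on the orders of magnitude of the counts $N_s$. We show that, given the source, $Z_k$ bits essentially determine all of them.

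### A. Single Source

**Theorem 1** ([7], [8])**.** *The de Bruijn graph on $\mathcal A^k$ has a set $\mathcal F$ of $Z_k$ states that meets every directed cycle.*

Fix such a set and let $T=T(X)=\{f\in\mathcal F:N_f>0\}$. Then $H(T)\le Z_k$. The next lemma needs no mixing assumption.

**Lemma 2.** *Let $p\in\mathcal M_k$ generate $X$, with $n>k$.*

*(a) $\mathbb E\log\big(ML_k(X)/p(X)\big)\le C|\mathcal A|^{k+1}$.*

*(b) For every state $s$ there is a function $\beta_s$, depending on $p$ and $n$, such that*

$$\mathbb E\,\big|\ln(1+N_s)-\beta_s(T)\big|\le Z_k+2.$$

The proof is in Appendix A.

### B. Mixture of Sources

We use the following result of Hill, Alajaji, Linder and Flamich, stated here for finite-valued variables.

**Theorem 3** (Thm. 1 of [6])**.** *Let $\omega_y(u)=m\{\mathbf x:p_y(\mathbf x)/m(\mathbf x)\ge u\}$, which is a probability density on $u>0$. The pair $(X,Y)$ can be realized with $Y$ a function of $X$ and of a variable $\Omega$ independent of $X$, so that*

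$$H(Y|\Omega)\le\sum_yw_y\,h(\omega_y)+\log e.$$

To apply it, we control the fluctuations of $\iota=\ln\big(p_Y(X)/m(X)\big)$.

**Lemma 4.** *For every mixture of sources from $\mathcal M_k$ and every $n>k$,*

$$\mathbb E\,\big|\iota-\mathbb E[\iota\,|\,Y,T]\big|\le CM^3.$$

The proof is in Appendix B. It uses memory-assisted coding with a second sequence that shares $Y$ and $T$ with $X$.

**Theorem 5.** *For every finite mixture of sources from $\mathcal M_k$ and every $n$,*

$$\rho_n(\mathbf\Theta;\mathbf S)\le Z_k+3k\log|\mathcal A|+C.$$

*Proof.* Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$, and put $W=\iota+\ln U$. Given $Y=y$, the variable $e^W$ has density $\omega_y$. A change of variables gives

$$\sum_yw_yh(\omega_y)=h(W|Y)+I(X;Y)-\log e.$$

For each value of $\Omega$, consider the code with sources $\mathbf S$ and weights $v_y=\Pr\{Y=y|\Omega\}$, omitting zero weights. Averaged over $\Omega$, its expected length is at most $H(Y|\Omega)+H(X|Y)$. By Theorem 3, this is at most $H(X)+h(W|Y)$. Hence $\rho_n(\mathbf\Theta;\mathbf S)\le h(W|Y)$.

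The Laplace density maximizes entropy for a given absolute mean, and $\mathbb E|\ln U|=1$. So, for $n>k$, Lemma 4 yields

$$h(W|Y)\le H(T)+h(W|Y,T)\le Z_k+\log\big(2e(1+CM^3)\big).$$

For $n\le k$, we have $\mathbb E\iota\le\ln M$ and $\mathbb Ee^{-\iota}\le1$. Thus $\mathbb E|\iota|\le\ln M+2$ and $h(W|Y)\le\log(2e(\ln M+3))$, which also suffices. ■

## III. Lower Bound on the Redundancy

We turn almost every necklace into a rarely entered trap that carries its own parameter. An efficient code describes only the parameters of the traps that were visited. The length of that description then reveals the visited set, and the second stage pays for this set again. Transition probabilities of order $1/n$, and exit probabilities spread over many scales, were used earlier in lower bounds for Markov prediction [9], [10].

### A. Construction of the Mixture

Call two necklaces *adjacent* if they contain words $a\mathbf z$ and $a'\mathbf z$, respectively, with $a\ne a'$. Let $\mathcal H$ be a smallest connected set of necklaces such that every other necklace is adjacent to a member of $\mathcal H$. The remaining $R=R_k=Z_k-|\mathcal H|$ necklaces are the *traps*.

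**Lemma 6.** *We have $R_1=|\mathcal A|-1$. For fixed $\mathcal A$ and $k\to\infty$, $R_k=\big(1-O(\frac{\log k}{k})\big)Z_k$.*

The proof is in Appendix C.

We merge $\mathcal H$ into one cycle by the usual cycle joining method [11]. For each edge of a spanning tree of $\mathcal H$, exchange the successors of the corresponding words $a\mathbf z$ and $a'\mathbf z$. Each exchange uses de Bruijn edges and joins two distinct cycles. The resulting cycle is the *hub*. Denote its length by $\kappa$ and its successor map by $\sigma$. For each trap $j$, fix a hub state $u_j$ and a state $u_j'$ of the trap that differ only in their first letter.

Fix $k'\ge k$ and a large integer $B$. Define

$$b_j=3B\,2^{j-1},\qquad b(J)=\sum_{j\in J}b_j,\qquad K=2^{b_1+\dots+b_R},\qquad L=n^{1/(6K+2)}.$$

For distinct sets $J\subseteq\{1,\dots,R\}$, the values $b(J)$ differ by at least $3B$. The $K$ sources have equal weights and are indexed by $y=(y_1,\dots,y_R)$, where $1\le y_j\le2^{b_j}$. Source $p_y$ follows $\sigma$ on the hub and the rotation on the traps, with two exceptions for each $j$:

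- From $u_j$ it enters trap $j$, at the rotation of $u_j'$, with probability $\kappa\ln2/n$.
- From $u_j'$ it returns to $\sigma(u_j)$ with probability $L^{-3y_j}$.

For large $n$ this is an irreducible chain on $\mathcal A^k$, and we take its stationary version. In what follows, $n\to\infty$ with $\mathcal A,k,k',B$ fixed.

A visit to a trap consists of a whole number of laps. Let $V_j(\mathbf x)$ count the entries into trap $j$, and let $J(\mathbf x)=\{j:V_j>0\}$. The intervals $I_i=[L^{3i-1},L^{3i+1}]$, $1\le i\le K$, are disjoint and lie in $[1,\sqrt n]$. Call $\mathbf x$ *regular* if:

1. It uses only the transitions above, and begins and ends on the hub.
2. It makes at most $\ln n$ visits to traps, and each of its maximal stretches on the hub lasts at least $\sqrt n$ steps.
3. For each $j\in J(\mathbf x)$, the lap counts of all visits to trap $j$ lie in one interval $I_i$. We denote this $i$ by $\hat y_j(\mathbf x)$.

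**Lemma 7.** *Under every $p_y$, with probability $1-o(1)$, $X$ is regular and $\hat y_j(X)=y_j$ for all $j\in J(X)$. The counts $V_j$ converge jointly to independent Poisson variables of mean $\ln2$, and $\mathbb EV_j\le\ln2+o(1)$. For large $n$, all regular $\mathbf x$ and all $y$,*

$$m(\mathbf x)\ge\tfrac12\,2^{-b(J(\mathbf x))}p_y(\mathbf x).\tag3$$

In particular, $J(X)$ is asymptotically uniform over the $2^R$ subsets. The next lemma limits what any other source of bounded memory can do.

**Lemma 8.** *For every $q\in\mathcal M_{k'}$ there are numbers $\Lambda_j\ge0$ and indices $y_j(q)$ such that, for all integers $r_1,\dots,r_R\ge0$,*

$$q\{\mathbf x\text{ regular}:V_j=r_j\ \text{for all }j\}\le(1+o(1))\prod_je^{-\Lambda_j}\frac{\Lambda_j^{r_j}}{r_j!},\tag4$$

$$q\{\mathbf x\text{ regular}:\hat y_j(\mathbf x)\ne y_j(q)\text{ for some }j\in J(\mathbf x)\}=o(1).\tag5$$

*The $o(1)$ terms are uniform in $q$ and in the $r_j$.*

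Both lemmas are proved in Appendix D.

### B. Redundancy of Arbitrary Clustering Codes

**Theorem 9.** *Fix $\mathcal A$, $k'\ge k\ge1$ and $\delta>0$. There is a $K$ with the following property. For every sufficiently large $n$, some uniform mixture of $K$ distinct sources from $\mathcal M_k$, with all transition probabilities positive, satisfies*

$$\rho_n(\mathbf\Theta;\mathbf S)\ge R_k-\delta,\qquad\rho_n(\mathbf\Theta;\mathcal M_{k'})\ge(1-\ln2)R_k-\delta.$$

*Proof.* We first treat the mixture constructed above, and obtain positivity at the end. Take any code with sources in $\mathcal M_{k'}$. We may assume $\rho\le R$. All $o(1)$ terms below are uniform over such codes.

Put $F(\mathbf x)=v_{G(\mathbf x)}q_{G(\mathbf x)}(\mathbf x)$, so that $\sum_{\mathbf x}F(\mathbf x)\le1$ and $\rho=\mathbb E\log(m/F)$. Suppose that a set $\mathcal E$ and a function $f$ satisfy $\sum_{\mathbf x\in\mathcal E}F(\mathbf x)2^{f(\mathbf x)}\le\zeta$. The log-sum inequality, applied on $\mathcal E$ and on its complement, gives

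$$\rho\ge\mathbb E[f\,\mathbf 1_{\mathcal E}]-m(\mathcal E)\log\zeta-h_2(m(\mathcal E)).\tag6$$

*Step 1: the selected source matches the visited traps.* Apply (6) with $f=0$ to the set of regular $\mathbf x$ with $\hat y_j(\mathbf x)\ne y_j(q_{G(\mathbf x)})$ for some $j\in J(\mathbf x)$. By (5), we can take $\zeta=o(1)$. Since $\rho\le R$, this set has probability $o(1)$. Lemma 7 now shows that, with probability $1-o(1)$, $X$ is regular and

$$Y_j=y_j(q_G)\quad\text{for all }j\in J(X).\tag7$$

*Step 2: the index reveals the visited set.* For fixed $g$ and $J$, the probability that $Y$ agrees with $y(q_g)$ on $J$ is at most $2^{-b(J)}$. Summing over the pairs $(g,J)$ with $2^{-b(J)}<2^{-B}v_g$ and using (7), we get

$$\Pr\{-\log v_G<b(J(X))-B\}\le2^{R-B}+o(1).$$

For the other direction, write

$$-\log v_G-b(J(X))=\log\frac{m(X)}{F(X)}+\log\frac{q_G(X)}{p_Y(X)}+\log\frac{2^{-b(J(X))}p_Y(X)}{m(X)}.$$

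Since $\mathbb E[F/m]\le1$, the positive part of the first term has mean at most $\rho+1\le R+1$. The positive part of the second has mean at most $C|\mathcal A|^{k'+1}$, by Lemma 2(a) with memory $k'$. The third term is at most 1 on regular sequences, by (3). Markov's inequality therefore gives

$$\Pr\big\{|\log v_G+b(J(X))|>B\big\}\le\eta+o(1),\qquad\eta=2^{R-B}+\frac{R+2+C|\mathcal A|^{k'+1}}{B}.$$

Take $B$ large enough that $\eta<1/2$. Let $J_g$ be a set $J$ for which $b(J)$ is nearest to $-\log v_g$. The values $b(J)$ are at least $3B$ apart, so

$$\mathcal E=\{\mathbf x\text{ regular}:J(\mathbf x)=J_{G(\mathbf x)}\}\quad\text{satisfies}\quad m(\mathcal E)\ge1-\eta-o(1).$$

*Step 3: the second stage pays again.* Let $f=2|J|-\sum_jV_j$. For every $\Lambda\ge0$,

$$\sum_{r\ge1}2^{2-r}e^{-\Lambda}\frac{\Lambda^r}{r!}=4\big(e^{-\Lambda/2}-e^{-\Lambda}\big)\le1.$$

By (4), the sum of $q_g2^f$ over regular sequences with visited set $J_g$ is thus at most $1+o(1)$. Hence (6) holds with $\zeta=1+o(1)$. Lemma 7 gives $2\mathbb E|J|=R+o(1)$ and $\sum_j\mathbb EV_j\le R\ln2+o(1)$, so

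$$\rho\ge(1-\ln2)R-2R\eta-h_2(\eta)-o(1).\tag8$$

Suppose in addition that every source of the code is, on $\mathcal A^n$, within total variation $n^{-2}$ of some $p_y$. By Lemma 7, $q_g\{J(\mathbf x)=J_g\}\le2^{-R}+o(1)$. We may then take $f=R$ in (6) and obtain

$$\rho\ge R-R\eta-h_2(\eta)-o(1).\tag9$$

*Step 4: positivity.* Mix each next-letter distribution with a small multiple of the uniform distribution. The chains are irreducible, so their stationary laws change continuously. For given $n$, a small enough perturbation gives distinct sources with $\tilde p_y\ge(1-n^{-2})p_y$ on $\mathcal A^n$. The mixture entropy changes by $o(1)$. Code lengths are nonnegative, so the expected length of any code under the new mixture is at least $1-n^{-2}$ times its old value. As $H(X)\le n\log|\mathcal A|$, the bounds (8) and (9) persist, and (9) covers codes built from the $\tilde p_y$. Choosing $B$ large and then $n$ large completes the proof. ■

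Since $\rho_n(\mathbf\Theta;\mathcal M_{k'})\le\rho_n(\mathbf\Theta;\mathbf S)$, Theorems 5 and 9 and Lemma 6 give the main result.

**Corollary 10.** *Take suprema over all $n$ and all finite mixtures of sources from $\mathcal M_k$. Let either $k\to\infty$ with $\mathcal A$ fixed, or $|\mathcal A|\to\infty$ with $k=1$. Then*

$$\sup\rho_n(\mathbf\Theta;\mathbf S)=(1+o(1))\frac{|\mathcal A|^k}{k},$$

*and, uniformly in $k'\ge k$,*

$$(1-\ln2-o(1))\frac{|\mathcal A|^k}{k}\le\sup\rho_n(\mathbf\Theta;\mathcal M_{k'})\le(1+o(1))\frac{|\mathcal A|^k}{k}.$$

Each mixture in Theorem 9 consists of distinct, positive, finite memory sources, so it satisfies the hypotheses of [1, Thm. 6]. Its redundancy vanishes if the sources are held fixed and the length grows further. Corollary 10 measures how far that convergence is from being uniform.

## IV. Numerical Comparison

Table I compares Theorem 9 with the classical penalty for first order sources, where $d=|\mathcal A|(|\mathcal A|-1)$. The entries are values of the formulas, and no simulation is involved.

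**TABLE I.** Redundancy in bits for $k=1$

| Alphabet size | 64 | 256 | 1024 |
|---|---|---|---|
| Classical penalty $\frac12\log(\pi d)$ | 6.8 | 8.8 | 10.8 |
| Worst case with refitted sources, at least | 19.3 | 78.2 | 313.9 |
| Worst case with the true sources, at least | 63 | 255 | 1023 |

These values do not describe data of practical size. In our construction $K$ is at least doubly exponential in $R$, and $n$ is larger still. Very large examples are unavoidable. Indeed $I(X;Y)\le\log K$, and $I(X;Y)\le\log M+|\mathcal A|M\log(n+1)$ because the first state and the counts form a sufficient statistic. By (2), a loss of $r$ bits requires both of these bounds to be at least $2^{r-4}-1$.

## V. Conclusion

For mixtures of stationary ergodic sources of memory $k$, clustering with a suitable index code has redundancy bounded independently of the number of sources, their weights and the sequence length. In the regimes of Corollary 10, the best such bound for the true sources is asymptotically one bit per necklace. Adding clusters, refitting them and raising their memory to any fixed level can improve only the constant, and cannot take it below $1-\ln2$. We have not determined the exact constant when refitting is allowed.

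## Appendix A: Proof of Lemma 2

The states of positive probability form an irreducible stationary chain with law $\pi$. Other states have $N_s=0$ and can be ignored. Put $n'=n-k$ and $\mu_s=n'\pi_s=\mathbb EN_s$.

Let $t_s$ be the first time at which $s$ occurs. By stationarity, $\Pr\{t_s=t\}$ is nonincreasing in $t$. Therefore $\Pr\{n'-\ell<t_s\le n'\}\le\ell/n'$ for every integer $\ell\ge0$. Let $\tau$ be the time from $t_s$ to the $r$th return to $s$, or to the next visit to another given state. By the strong Markov property, $\tau$ is independent of $t_s$, so

$$\Pr\{t_s\le n'<t_s+\tau\}\le\mathbb E\tau/n'.\tag{10}$$

The mean return time is $1/\pi_s$. Together with Markov's inequality, this gives, for all $r>0$,

$$\Pr\{1\le N_s\le r\}\le r/\mu_s,\qquad\Pr\{N_s\ge r\}\le\mu_s/r.\tag{11}$$

*(a)* The letters that follow successive visits to $s$ are i.i.d. Fix a letter $a$. Let $d_\ell^{sa}$ be the binary divergence, in nats, of its frequency among the first $\ell$ of these letters from $p(a|s)$. The maximal form of the Chernoff bound gives

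$$\Pr\Big\{\sup_{\ell\ge2^i}d_\ell^{sa}>u\Big\}\le2e^{-2^iu}.$$

So the maximum of $\ell d_\ell^{sa}$ over $2^i\le\ell<2^{i+1}$ has second moment at most 16. By the Cauchy–Schwarz inequality and (11),

$$\mathbb E\big[N_sd^{sa}_{N_s}\big]\le4\sum_{i\ge0}\Big(\min\{\mu_s2^{-i},\,2^{i+1}/\mu_s\}\Big)^{1/2}\le C.$$

A divergence on $\mathcal A$ is at most the sum of the binary divergences of its coordinates. Hence

$$\ln\frac{ML_k(X)}{p(X)}\le-\ln\pi_{s_1}+\sum_{s,a}N_sd^{sa}_{N_s}.$$

The first term has mean at most $\ln M$, and (a) follows.

*(b)* By (11), $\Pr\{N_s>0,\ |\ln(N_s/\mu_s)|>u\}\le2e^{-u}$. When $N_s>0$, we also have $|\ln\frac{1+N_s}{1+\mu_s}|\le|\ln\frac{N_s}{\mu_s}|$. Thus

$$\mathbb E\,\big|\ln(1+N_s)-\mathbf 1\{N_s>0\}\ln(1+\mu_s)\big|\le2.\tag{12}$$

This proves (b) for $s\in\mathcal F$. If $s\notin\mathcal F$, every excursion from $s$ back to $s$ meets $\mathcal F$. So some $f\in\mathcal F$ is hit during an excursion with probability $\gamma\ge1/Z_k$.

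In any finite irreducible chain, the mean hitting times from $s$ to $f$ and from $f$ to $s$ sum to $1/(\pi_s\gamma)$ [12, Ch. 2]. Applying (10) from $s$ and from $f$ shows that exactly one of $N_s,N_f$ is positive with probability at most $Z_k/\mu_s$. Take $\beta_s(T)=\mathbf 1\{f\in T\}\ln(1+\mu_s)$. Changing the indicator in (12) adds at most $(Z_k/\mu_s)\ln(1+\mu_s)\le Z_k$. ■

## Appendix B: Proof of Lemma 4

Given $(Y,T)$, let $X'$ be an independent copy of $X$. Primes denote quantities computed from $X'$. Define

$$\xi=\ln\frac{\Pr(Y|X,X')}{\Pr(Y|X')},\qquad\xi'=\ln\frac{\Pr(Y|X,X')}{\Pr(Y|X)}.$$

These variables have the same law, $\iota-\iota'=\xi-\xi'$, and $\mathbb Ee^{-\xi}\le1$. By Jensen's inequality,

$$\mathbb E\big|\iota-\mathbb E[\iota|Y,T]\big|\le\mathbb E|\iota-\iota'|\le2\mathbb E|\xi|\le2I(X;Y|X')+4.$$

Moreover, $H(X|Y,X')=H(X|Y,T)\ge H(X|Y)-Z_k$. It remains to prove $H(X|X')-H(X|Y)\le CM^3$.

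For a count vector $\mathbf r$ with sum $r$, the Krichevsky–Trofimov probability [13] is

$$KT(\mathbf r)=\frac{\Gamma(|\mathcal A|/2)}{\Gamma(r+|\mathcal A|/2)}\prod_a\frac{\Gamma(r_a+1/2)}{\Gamma(1/2)}.$$

Write $ML(\mathbf r)=\prod_{a:r_a>0}(r_a/r)^{r_a}$. Stirling's formula gives, uniformly in $\mathbf r$,

$$\ln\frac{ML(\mathbf r)}{KT(\mathbf r)}=\frac{|\mathcal A|-1}{2}\ln(1+r)+O(|\mathcal A|\ln|\mathcal A|).$$

With $\mathbf N_s=(N_{sa})_a$, encode $X$ using the conditional distribution

$$Q(X|X')=\frac1M\prod_s\frac{KT(\mathbf N_s+\mathbf N_s')}{KT(\mathbf N_s')}.$$

Since $\prod_sML(\mathbf N_s+\mathbf N'_s)\ge p_Y(X)p_Y(X')$, we have

$$\ln\frac{p_Y(X)}{Q(X|X')}\le\ln\frac{ML_k(X')}{p_Y(X')}+\frac{|\mathcal A|-1}{2}\sum_s\ln\frac{1+N_s+N_s'}{1+N_s'}+CM|\mathcal A|\ln|\mathcal A|.$$

Lemma 2(a) bounds the mean of the first term. Each summand is at most $\ln2+|\ln(1+N_s)-\ln(1+N_s')|$. Because $X$ and $X'$ share $Y$ and $T$, Lemma 2(b) bounds its mean by $\ln2+2(Z_k+2)$. As $|\mathcal A|\le M$ and $Z_k\le M$, the total mean is at most $CM^3$. Finally, $H(X|X')\le\mathbb E[-\log Q(X|X')]$. ■

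## Appendix C: Proof of Lemma 6

Words at Hamming distance one lie in adjacent necklaces, so the graph of necklaces is connected. For $k=1$ it is complete, and $|\mathcal H|=1$.

For larger $k$, call a word *exceptional* if it is within Hamming distance two of its rotation by $i$ places, for some $0<i<k$. Given $i$ and two positions covering the mismatches, the word is determined by at most $\gcd(i,k)+2$ letters. So there are at most $k^3|\mathcal A|^{k/2+2}$ exceptional words. The Hamming neighbors of any other word lie in distinct necklaces, and hence its necklace has at least $k$ neighbors.

Select each necklace independently with probability $(\ln k)/k$. Then add every necklace that has no selected neighbor. The resulting set is dominating, and its expected size is at most

$$Z_k\frac{\ln k+1}{k}+k^3|\mathcal A|^{k/2+2}.$$

If a dominating set of a connected graph is disconnected, two of its components can be joined by adding at most two vertices. Thus $|\mathcal H|$ is at most three times the bound above. ■

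## Appendix D: Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* After a hub state $u$, the next hub state is always $\sigma(u)$, so all hub states have equal stationary probability. A trap is entered at rate $O(1/n)$, and a visit lasts at most $k\sqrt n$ steps on average. The traps therefore have total probability $O(n^{-1/2})$, and each hub state has probability $(1+o(1))/\kappa$.

If $\mathbf x$ is regular and $y'$ agrees with $y$ on $J(\mathbf x)$, then $p_{y'}(\mathbf x)$ and $p_y(\mathbf x)$ differ only through the initial state probability. Such $y'$ have total weight $2^{-b(J(\mathbf x))}$, which proves (3).

A path passes through $u_j$ at most $n_1=\lceil n/\kappa\rceil$ times, so $\mathbb EV_j\le\ln2+o(1)$. Now condition on a starting state in the hub, and consider the decisions at the first $n$ hub steps. They are independent. Each trap is offered $n/\kappa+O(1)$ times, with entry probability $\kappa\ln2/n$ each time. The entry counts thus converge to independent Poisson variables of mean $\ln2$.

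With probability $1-o(1)$, there are at most $\ln n$ entries, and none is within $n^{2/3}$ hub steps of another entry or of either end. Each lap count in trap $j$ is geometric with mean $L^{3y_j}$, so it misses $I_{y_j}$ with probability at most $2/L$. Outside these exceptional events, the time spent in traps is at most $k\sqrt n\ln n=o(n^{2/3})$. Then $X$ contains exactly these visits, is regular, and has $\hat y_j=y_j$ on $J(X)$. ■

*Proof of Lemma 8.* Define the transition probabilities of $q$ arbitrarily at contexts of probability zero. If a path has followed $\sigma$ for $k'$ steps and is at $u$, its last $k'$ letters form a word $c(u)$ that depends only on $u$.

Let $\alpha_j$ be the probability under $q$ of entering trap $j$ from context $c(u_j)$. The probability of following $\sigma$ from $c(u)$ is at most $1-\sum_{j:u_j=u}\alpha_j$. So a full lap of the hub through these contexts has probability at most $\exp(-\sum_j\alpha_j)$. Let $\nu_j(\ell)$ be the conditional probability, after an entry from $c(u_j)$, of making exactly $\ell$ laps of the trap and then returning to $\sigma(u_j)$. Clearly $\sum_\ell\nu_j(\ell)\le1$.

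A regular sequence spends all but $O(\sqrt n\ln n)$ steps following $\sigma$ through the contexts $c(u)$, in at most $1+\ln n$ runs. For large $n$, it therefore contains at least $n_0=n/\kappa-n^{2/3}$ disjoint full hub laps of this kind. If its visits have traps and lap counts $(j_i,\ell_i)$, then

$$q(\mathbf x)\le q(x_1^k)\,e^{-n_0\sum_j\alpha_j}\prod_i\alpha_{j_i}\nu_{j_i}(\ell_i).\tag{13}$$

The sequence is determined by its first state, its lap counts and, for each $j$, the passes through $u_j$ at which it enters trap $j$. When $V_j=r_j$, there are at most $n_1^{r_j}/r_j!$ choices for those passes. Summing (13) proves (4) with $\Lambda_j=n_0\alpha_j$, because $(n_1/n_0)^{\ln n}=1+o(1)$.

After $k'$ laps of a trap, the context at the end of every further lap is the same. Thus $\nu_j(\ell)=\nu_j(k')\theta^{\ell-k'}$ for $\ell\ge k'$, with some $\theta\in[0,1]$. Since the total mass is at most one, $\nu_j(k')\le1-\theta$.

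Suppose that $\nu_j(I_i)>L^{-1/3}$. Then $(1-\theta)L^{3i+1}>L^{-1/3}$. For every $i'>i$ and large $L$,

$$\nu_j(I_{i'})\le\theta^{L^{3i+2}-k'}\le\exp(-L^{2/3}/2)\le L^{-1/3}.$$

Hence at most one interval has mass above $L^{-1/3}$. Let $y_j(q)$ be its index, or 1 if there is none. The other intervals have total mass at most $KL^{-1/3}$. Sum (13) again, now requiring one of the at most $\ln n$ visits to use one of those intervals. This bounds the left side of (5) by $(1+o(1))KL^{-1/3}\ln n=o(1)$. ■
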